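# Inverse Reinforcement Learning from One Run of an Optimistic Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the reward of a Markov decision process can be estimated by watching an agent learn it once. The observer sees states and actions, but no rewards. Guo et al. [5] solved this problem for multi-armed bandits and left tabular reinforcement learning open. We solve it for optimistic value iteration with the count-based bonus $\beta/\sqrt n$, in finite episodic processes with unknown stochastic transitions and arbitrary ties. Our first result shows that minus the bonus, averaged over a suitable window of episodes, estimates the reward up to potential shaping. After $T$ episodes, all action gaps can be recovered with error of order $\Delta_{\max}/\beta+T^{-1/2}$, where $\Delta_{\max}$ is the largest gap. A local lower bound matches this rate up to a factor polynomial in the size and inverse reachability of the process, with no logarithmic loss. We then show that the window can be chosen from the data, without knowing $\beta$.

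## 1. Introduction

Inverse reinforcement learning (IRL) aims to infer what an agent values from how it behaves. Its basic difficulty is identifiability. An optimal agent never takes a bad action, so no number of demonstrations reveals how bad that action is [13].

An agent that is still learning is more informative. It tries every action, and it gives up on very bad actions sooner than on slightly bad ones. For bandits, this observation leads to consistent reward estimates from a single run [5]. In a Markov decision process (MDP), however, the appeal of an action also depends on the agent's changing uncertainty about every state that may follow it. A visit count then mixes the rewards and bonuses of many actions.

This paper shows how to undo the mixing. During an initial period of its run, an optimistic learner keeps all policies nearly tied. Its bonus, which the observer can compute, then cancels its reward up to a shaping term. This period already contains enough information to attain the optimal estimation rate.

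### 1.1 Related work

#### 1.1.1 Identifiability and learning from a learner

Adding a potential-based shaping term to a reward leaves all comparisons between policies unchanged [12]. The policy of an entropy-regularized expert determines the reward up to such a term [3]. For an exactly optimal expert the ambiguity is much larger, and statistical guarantees concern sets of compatible rewards [11, 17].

Jacq et al. [7] and Ramponi et al. [14] infer rewards from a sequence of improving policies. They assume soft policy improvement and policy gradient steps, respectively. The closest work to ours is that of Guo et al. [5]. They estimate the gaps of a bandit from one run of successive elimination or UCB, and prove a nearly matching lower bound. Guha et al. [4] treat phased elimination in linear bandits. Neither of these two settings has state transitions.

#### 1.1.2 Optimistic algorithms and their visit counts

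Our learner is the episodic form of MBIE-EB [16]. It is also UCBVI with a Hoeffding bonus [1], without truncation of the values. The same bonus underlies count-based exploration in deep reinforcement learning [2].

For bandits, Kalvit and Zeevi [8] and Khamaru and Zhang [10] show that the pull counts of UCB are asymptotically deterministic. We use the MDP analogue of the deterministic allocation in [10] as a reference path. The view of planning with a bonus as a greedy step for a concave function of the occupancy appears in Hazan et al. [6].

### 1.2 Failure of the final counts: a closer look

Consider a bandit with gaps $\Delta_a$, played by UCB with bonus $\beta/\sqrt n$ and $\beta=\sqrt{2\log T}$. By [10], the final count $n_a$ is asymptotic to $(1/\sqrt{n^\star}+\Delta_a/\beta)^{-2}$, where $n^\star$ does not depend on the arm. Thus $-\beta/\sqrt{n_a}$ estimates the mean reward up to a common constant. The reason is that an arm's index stops moving at its last pull, when it was tied for the lead.

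In an MDP, the optimistic value of an abandoned action keeps falling whenever its successors are reached by other routes. Past visits cannot be taken back, so the action may end up with more visits than a tie would allow. Proposition 3.3 shows that the final bonuses are inconsistent for this reason, even without noise. We therefore ask:

> *Which part of an optimistic learner's run reveals its reward, and how accurately?*

### 1.3 Contributions

(a) We give an explicit estimator of the reward, up to shaping, from the visit counts of one run. We prove a finite-sample bound for general stochastic dynamics.

(b) We show that its rate is optimal, up to a factor that depends only on the size and reachability of the MDP. The lower bound holds even for observers who see the rewards.

(c) We attain the same rate with a data-driven window. An observer who does not know $\beta$ loses only the overall scale of the reward.

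### 1.4 Organization

Section 2 describes the model. Section 3 gives the estimator and the upper and lower bounds. Section 4 treats the choice of window. The theorems are proved in Section 5, and Section 6 discusses their limits. The appendices contain the remaining proofs.

## 2. Problem set up

The MDP has finitely many states, an initial state $s_1$ and a terminal state $\dagger$. Let $\mathcal Z$ be the set of nonterminal state-action pairs $z=(s,a)$, and let $d=|\mathcal Z|$. We assume that some state has at least two actions.

Each pair $z$ has its own independent i.i.d. sequence of outcomes $(R,S')$, and the $k$th play of $z$ receives the $k$th outcome. The reward $R\in[0,1]$ has mean $r(z)$, and the next state $S'$ has law $P(\cdot|z)$. The transition graph is acyclic, and its longest path has $H\le d$ steps. This covers the usual finite-horizon model, with the step index included in the state. A random initial state, and hence a tabular contextual bandit, is covered by adding one step.

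All functions $\varphi$ on states vanish at $\dagger$. We write
$$P\varphi(z)=\sum_{s'}P(s'|z)\varphi(s'),\qquad \partial\varphi(s,a)=\varphi(s)-P\varphi(s,a),$$
and call $\partial\varphi$ a *shaping term*. Let $V^\star,Q^\star$ be the optimal value functions. The *gap* of a pair is $\Delta(s,a)=V^\star(s)-Q^\star(s,a)$, and $\Delta_{\max}=\max_z\Delta(z)\le H$. The Bellman equation reads
$$r=\partial V^\star-\Delta. \tag{1}$$
Norms without a subscript are maximum norms, and operations on vectors are coordinatewise.

**Algorithm 1 (optimistic value iteration with parameter $\beta$).** For episodes $t=1,\dots,T$:

1. Let $n_t(z)$ be one plus the number of earlier plays of $z$, and set $b_t=\beta/\sqrt{n_t}$.
2. Let $\hat r_t,\hat P_t$ be the empirical rewards and transitions. An unplayed pair is assigned reward $0$ and next state $\dagger$.
3. Solve $Q_t=\hat r_t+b_t+\hat P_tV_t$, where $V_t(s)=\max_aQ_t(s,a)$.
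4. Play one episode with a greedy policy $\pi_t$, breaking ties arbitrarily.

The observer sees the states and actions of one run. It can therefore compute $n_t$ and $\hat P_t$, but not $\hat r_t$ or $Q_t$.

Let $N_T(z)=n_{T+1}(z)-1$. By (1), the learner's expected regret is $\mathcal R_T=\sum_z\Delta(z)\,\mathbf E N_T(z)$.

### 2.1 Reward recovery and near-ties

For a Markov policy $\pi$, let $q_\pi(z)$ be the probability that $z$ is played in an episode. These occupancy vectors form the polytope
$$\mathcal Q=\{q\ge0:\ \langle\partial\varphi,q\rangle=\varphi(s_1)\text{ for all }\varphi\}.$$
The difference of two occupancy vectors lies in the subspace
$$\mathcal V=\{v:\ \langle\partial\varphi,v\rangle=0\text{ for all }\varphi\}.$$

**Definition 2.1.** The distance up to shaping is $\operatorname{dist}(r',r)=\inf_\varphi\|r'-r-\partial\varphi\|$.

A reward $r'$ predicts the difference in value between any two policies to within $2H\operatorname{dist}(r',r)$.

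To relate the bonus to the reward, define
$$U_t=V_t-V^\star,\qquad e_t=\hat r_t+\hat P_tV^\star-Q^\star,\qquad \varepsilon_t=e_t+(\hat P_t-P)U_t .$$
Define also the *slack* $g_t(s,a)=V_t(s)-Q_t(s,a)\ge0$. Subtracting $V^\star(s)$ in step 3 gives, for $z=(s,a)$,
$$U_t(s)-g_t(z)=\big(-\Delta+b_t+e_t+\hat P_tU_t\big)(z). \tag{2}$$
Equivalently,
$$-\Delta+b_t+\varepsilon_t+g_t=\partial U_t. \tag{3}$$

By (1) and (3), $-b_t$ equals $r$ up to a shaping term, the estimation noise $\varepsilon_t$ and the slack $g_t$. Our main task is to show that the slack of *every* action is small on average over a common window.

## 3. Main results

We assume throughout that
$$\max_\pi q_\pi(z)\ge p>0\quad\text{for all }z\in\mathcal Z, \tag{4a}$$
$$4H\sqrt{\log(dT)}\le\beta\le\sqrt T. \tag{4b}$$
Condition (4a) holds for some $p$ once unreachable states are deleted. Different pairs may be reached by different policies. The lower bound in (4b) is the usual requirement that the bonus be a valid confidence width.

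The letter $C$ denotes a positive quantity bounded by $(d/p)^c$ for an absolute constant $c$. It may change from line to line. It never depends on $\beta$, $T$ or the rewards.

For an integer $\tau\ge1$, the estimator is
$$\tilde r_\tau(z)=-\frac1\tau\sum_{t=\tau}^{2\tau-1}\frac{\beta}{\sqrt{n_t(z)}}. \tag{5}$$
Let $\tilde\Delta_\tau$ be the gap function of the MDP with reward $\tilde r_\tau$ and transitions $\hat P_\tau$. Set
$$\operatorname{Err}(\tau)=\max\big\{\operatorname{dist}(\tilde r_\tau,r),\ \|\tilde\Delta_\tau-\Delta\|\big\},\qquad t^\star=\min\Big\{T,\ \frac{p\beta^2}{8d^2\Delta_{\max}^2}\Big\},$$
with $t^\star=T$ if $\Delta_{\max}=0$.

**Theorem 3.1.** *Suppose the run is generated by Algorithm 1 and (4a)–(4b) hold. For every integer $\tau\ge1$ with $2\tau\le t^\star$,*
$$\mathbf E\operatorname{Err}(\tau)\le C\Big(\frac1{\sqrt\tau}+\frac\beta\tau\Big).$$

When $\tau$ is of order $t^\star$, the right side is at most $C\eta^\star$, where
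$$\eta^\star=\frac{\Delta_{\max}}{\beta}+\frac1{\sqrt T}.$$
Indeed, $1/\sqrt{t^\star}\le C\eta^\star$ and $\beta/\sqrt{t^\star}\le C$. The bound does not involve the smallest gap, and it allows any number of optimal policies. It covers states that no optimal policy visits.

One window is valid for all reward functions.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, suppose $\tau_0=\lfloor p\beta^2/(16d^4)\rfloor\ge1$. Then*
$$\mathbf E\operatorname{Err}(\tau_0)\le \frac C\beta\qquad\text{and}\qquad \mathcal R_T\le50d^6\beta^2\sum_{z:\Delta(z)>0}\frac1{\Delta(z)}.$$

In a fixed MDP, the choice $\beta\asymp\sqrt{\log T}$ gives logarithmic regret and a consistent estimate. The choice $\beta=T^{\alpha/2}$, with $0<\alpha<1$, gives regret $O(T^\alpha)$ and error $O(T^{-\alpha/2})$.

The window cannot be replaced by the end of the run.

**Proposition 3.3.** *There is an MDP with deterministic rewards and transitions, and a pair with gap $1$, for which the following holds. If $\beta$ is a positive integer and $T/\beta^2\to\infty$, then the gap of this pair under the reward $-b_{T+1}$ is at most $1/\sqrt3+o(1)$.*

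Both statements are proved in Appendix A.

#### Comparison to prior work

For $H=1$, Corollary 3.2 gives the tradeoff between regret and estimation error found in [5]. Theorem 3.1 establishes this tradeoff for every finite episodic MDP. Unlike [3, 7, 14], it needs neither a regularized stochastic policy nor estimates of the learner's successive policies. Each $\pi_t$ may be deterministic, and it is observed along one trajectory only. For bandits the bounds of [5] are finer in two respects: they hold arm by arm, and they depend less on the number of arms.

#### Comment on truncation

Some versions of Algorithm 1 cap $Q_t$ at the number of remaining steps. For such a learner no analogue of Theorem 3.1 is possible.

To see this, take two deterministic two-step paths, with rewards $(1,1)$ and $(0,\theta)$. The first always has capped value $2$. Once played, the second has value $\min\{2,\ b+\min(1,\theta+b)\}$, where $b$ is the common bonus of its two steps. This equals $2$ exactly when $b\ge1$. Under a fixed tie-breaking order, the run therefore does not depend on $\theta\in[0,1]$, although the gap is $2-\theta$.

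### 3.1 Optimality

The next result applies to any learner, and to observers who know $P$ and see all rewards.

**Theorem 3.4.** *Suppose rewards are Bernoulli, independent of the next state, with means in $[1/4,3/4]$. Let $z=(s,a)$ be a pair such that some action other than $a$ is optimal at $s$. For any learner, choose $M\ge1+\mathbf E_rN_T(z)$, and put*
$$\gamma=\frac1{8\sqrt M},\qquad r'=r-\gamma\mathbf 1_z .$$
*Under at least one of $r$ and $r'$, every estimator of the gap function has maximum-norm error at least $\gamma/2$ with probability at least $1/3$. In particular:*

*(a) If $\Delta_{\max}>0$, one can take $M=1+\mathcal R_T/\Delta_{\max}$ for a suitable $z$.*

*(b) For Algorithm 1 under (4b), one can choose $z$ and $M$ so that $\eta^\star/(250d^3)\le\gamma/2\le\eta^\star/16$.*

In (b), the values of $\eta^\star$ under $r$ and $r'$ differ by at most a factor of two. Thus $\eta^\star$ is the local minimax rate up to the factor $C$. Part (a) shows that no other learner offers a better order of error, in a fixed MDP, for the regret allowed in Corollary 3.2.

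## 4. Can the window be chosen from the data?

The best window depends on $\beta/\Delta_{\max}$, which the observer does not know. The count of the least visited pair is an adequate substitute. Fix $\delta\in(0,1)$, and let $\hat\tau$ be the largest power of two not exceeding
$$\max\Big\{1,\ \frac{\delta p}{3200\,d^8}\min_z n_{T+1}(z)\Big\}.$$

**Theorem 4.1.** *Suppose the run is generated by Algorithm 1 and (4a)–(4b) hold. With probability at least $1-\delta$,*
$$\operatorname{Err}(\hat\tau)\le C\delta^{-3}\eta^\star .$$

#### Comment on unknown $\beta$

Computing $\hat\tau$, $\tilde r_{\hat\tau}/\beta$ and $\tilde\Delta_{\hat\tau}/\beta$ does not require $\beta$. An observer who knows only $\mathcal Z$, the lower bound $p$ and the form of the algorithm thus recovers the reward up to shaping and a positive factor. Neither ambiguity affects the ranking of policies.

## 5. Proofs of Theorems

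Let $\mathcal F_t$ contain the history before episode $t$ and the choice of $\pi_t$. Write
$$q_t=q_{\pi_t},\qquad \nu_t=\min_zn_t(z),\qquad \eta(t)=\frac1{\sqrt t}+\frac\beta t,\qquad b(x)=\frac\beta{\sqrt x}.$$
Then $b_t=b(n_t)$ and $1\le n_t\le t$. Since $\pi_t$ is greedy and no pair is played twice in an episode,
$$\langle g_t,q_t\rangle=0,\qquad n_{t+1}-n_t\in\{0,1\}^{\mathcal Z},\qquad \mathbf E[n_{t+1}-n_t\mid\mathcal F_t]=q_t. \tag{6}$$

### 5.1 Proof of Theorem 3.1

We use two lemmas, proved in Appendix B. The first says that every pair is played at a linear rate up to time $t^\star$.

**Lemma 5.1.** *For every integer $1\le t\le t^\star$, we have $\mathbf E(t/\nu_t)^3\le C$.*

The second bounds the noise. Let
$$w_t=\max_z\big\{|\hat r_t(z)-r(z)|+\|\hat P_t(\cdot|z)-P(\cdot|z)\|_1\big\}.$$

**Lemma 5.2.** *For every integer $1\le t\le t^\star$,*
$$\mathbf E\big[w_t(1+\|b_t\|)\big]\le C\eta(t)\qquad\text{and}\qquad \mathbf E\|\varepsilon_t\|\le C\eta(t).$$

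#### 5.1.1 Proof idea

We construct deterministic counts $m_t$ at which all policies are exactly tied. Up to time $t^\star$ these counts increase in every coordinate. Each increment is therefore the occupancy vector of a policy that plays every pair. We then show that a divergence between $n_t$ and $m_t$ decreases, up to noise, by the total slack of that policy. The divergence is nonnegative, so the slacks must be small on average.

#### 5.1.2 The reference path

For real $t>0$, define
$$m_t=\arg\max_{m\in t\mathcal Q}\Big\{-\langle\Delta,m\rangle+2\beta\sum_z\sqrt{m(z)}\Big\}.$$
The objective is strictly concave. The maximizer is strictly positive, because $\mathcal Q$ contains a positive vector and the square root has infinite slope at zero. Hence
$$\langle b(m_t)-\Delta,v\rangle=0\qquad\text{for all }v\in\mathcal V. \tag{7}$$
For $H=1$, this gives the characteristic equation of [10]. The Hessian is negative definite, so $m_t$ is continuously differentiable in $t$ by the implicit function theorem.

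Let $t\le t^\star$, so that $\Delta_{\max}\le\beta/\sqrt t$. Apply (7) with $v=q_\pi-m_t/t$ and use $m_t\le t$. This gives
$$\langle b(m_t),q_\pi\rangle\le d\Delta_{\max}+\frac\beta t\sum_z\sqrt{m_t(z)}\le\frac{2d\beta}{\sqrt t}.$$
Choosing $\pi$ with $q_\pi(z)\ge p$, we obtain
$$m_t(z)\ge\frac{p^2t}{4d^2}\qquad\text{for every }z. \tag{8}$$

#### 5.1.3 The reference path is increasing

Let $\dot m_t$ be the derivative of $m_t$, and put $y=t\dot m_t/m_t-1$. Differentiating the constraints that define $t\mathcal Q$ shows that $m_ty=t\dot m_t-m_t$ belongs to $\mathcal V$.

Differentiating (7) gives $\langle b(m_t)(1+y),v\rangle=0$ for all $v\in\mathcal V$. Subtract (7) and take $v=m_ty$ to obtain
$$\sum_zm_tb(m_t)y^2=-\sum_zm_t\Delta y .$$
By the Cauchy–Schwarz inequality,
$$\beta\sum_z\sqrt{m_t}\,y^2\le\sum_z\frac{m_t\Delta^2}{b(m_t)}\le\frac{d\,\Delta_{\max}^2t^{3/2}}\beta .$$
Together with (8), this gives, for $t\le t^\star$,
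$$\|y\|^2\le\frac{2d^2\Delta_{\max}^2t}{p\beta^2}\le\frac14 .$$
Thus $\dot m_t\ge m_t/(2t)$.

Now let $t\ge1$ be an integer with $t+1\le t^\star$. Integrating gives $m_{t+1}\ge m_t\sqrt{1+1/t}$. Hence
$$x_t:=m_{t+1}-m_t\ \ge\ \frac{m_t}{3t}\ \ge\ \frac{p^2}{12d^2}. \tag{9}$$
The vector $x_t$ is nonnegative and satisfies the equalities defining $\mathcal Q$. So $x_t\in\mathcal Q$, and in particular $x_t\le1$.

Pair (3) with $x_t-q_t\in\mathcal V$, subtract (7), and use $\langle g_t,q_t\rangle=0$. The result is
$$\langle g_t,x_t\rangle=\big\langle b(n_t)-b(m_t)+\varepsilon_t,\ q_t-x_t\big\rangle. \tag{10}$$

#### 5.1.4 A one-step inequality

The Bregman divergence of the function $-2\beta\sqrt{\cdot}$ is
$$D(n,m)=\beta\Big(\frac n{\sqrt m}-2\sqrt n+\sqrt m\Big)=\beta\sqrt m\,\big(\sqrt{n/m}-1\big)^2 .$$
We claim that for $n\ge1$, $m>0$, $I\in\{0,1\}$ and $x\in[0,1]$,
$$\begin{aligned}D(n+I,m+x)-D(n,m)\le{}&-\big(b(n)-b(m)\big)(I-x)-\frac{x}{2m}D(n,m)\\&+\frac{\beta}{4n^{3/2}}+\frac{3\beta(n+1)}{8m^{5/2}}.\end{aligned} \tag{11}$$

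First, the bound $\sqrt{n+1}-\sqrt n\ge\frac12n^{-1/2}-\frac18n^{-3/2}$ gives
$$D(n+I,m)-D(n,m)\le I\big(b(m)-b(n)\big)+\frac\beta{4n^{3/2}} .$$

Next, the derivative of $D(n+I,\cdot)$ at $m$ is $\beta(m-n-I)/(2m^{3/2})$. Its second derivative on $[m,m+x]$ is at most $3\beta(n+1)/(4m^{5/2})$. Therefore
$$D(n+I,m+x)-D(n+I,m)\le\frac{x\beta(m-n)}{2m^{3/2}}+\frac{3\beta(n+1)}{8m^{5/2}} .$$

The leading terms of these two bounds add up to
$$-\big(b(n)-b(m)\big)(I-x)-x\Big[b(n)-b(m)+\frac{\beta(n-m)}{2m^{3/2}}\Big].$$
With $u=\sqrt{n/m}$, the expression in square brackets equals
$$\frac\beta{\sqrt m}\cdot\frac{(u-1)^2(u+2)}{2u}\ \ge\ \frac{D(n,m)}{2m}.$$
This proves (11).

#### 5.1.5 Bounding the slack

Let $a_t=\mathbf E\sum_zD(n_t(z),m_t(z))\ge0$. For $1\le t\le2\tau-1$, apply (11) in each coordinate, with $I=n_{t+1}(z)-n_t(z)$ and $x=x_t(z)$. Sum over $z$ and take expectations. The terms on the right are handled as follows.

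- By (6) and (10), the first term contributes $-\mathbf E\langle g_t,x_t\rangle+\mathbf E\langle\varepsilon_t,q_t-x_t\rangle$. The last expectation is at most $C\eta(t)$ by Lemma 5.2.
- By (9), the second term contributes at most $-a_t/(6t)$.
- By Lemma 5.1, (8) and $n_t\le t$, the two remainders contribute at most $C\beta t^{-3/2}\le C\eta(t)$.

Thus, for one fixed quantity $C_1$ of the same form as $C$,
$$a_{t+1}+\mathbf E\langle g_t,x_t\rangle\le\Big(1-\frac1{6t}\Big)a_t+C_1\eta(t). \tag{12}$$

By (8), $a_1\le C\beta$. After enlarging $C_1$, we may assume $a_1\le6C_1\eta(1)$. Since $t\eta(t)=\sqrt t+\beta$ is increasing, induction in (12) gives
$$a_t\le6C_1\,t\,\eta(t)\qquad\text{for }t\le2\tau .$$

Now sum (12) over $t=\tau,\dots,2\tau-1$. As $\eta$ is decreasing,
$$\sum_{t=\tau}^{2\tau-1}\mathbf E\langle g_t,x_t\rangle\le a_\tau+C_1\tau\eta(\tau)\le7C_1\tau\eta(\tau).$$
Let a bar denote the average over this window. Since $g_t\ge0$, the lower bound (9) yields
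$$\mathbf E\|\bar g\|\le C\eta(\tau). \tag{13}$$

#### 5.1.6 From the slack to the reward and the gaps

Averaging (3) and using (1), we find
$$\tilde r_\tau=r-\partial(V^\star+\bar U)+\bar\varepsilon+\bar g .$$
Lemma 5.2 and (13) give $\mathbf E\operatorname{dist}(\tilde r_\tau,r)\le C\eta(\tau)$.

For the gaps we use three facts, each of which follows by backward induction.

- Adding a shaping term to the reward leaves the gaps unchanged.
- Changing the reward by at most $\epsilon$ changes the gaps by at most $2H\epsilon$.
- For the reward $\tilde r_\tau$, replacing $P$ by $\hat P_\tau$ changes the gaps by at most $2H^2\|\tilde r_\tau\|w_\tau$.

Since $\|\tilde r_\tau\|\le\|b_\tau\|$, we obtain
$$\|\tilde\Delta_\tau-\Delta\|\le2H\operatorname{dist}(\tilde r_\tau,r)+2H^2\|b_\tau\|w_\tau .$$
Lemma 5.2 bounds the expectation of the last term by $C\eta(\tau)$. ∎

### 5.2 Proof of Theorem 3.4

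We need an upper bound on visits, also proved in Appendix B.

**Lemma 5.3.** *For Algorithm 1 under (4b), every pair with $\Delta(z)>0$ satisfies*
$$\mathbf E\,n_{T+1}(z)\le\frac{50d^6\beta^2}{\Delta(z)^2}.$$

The rest is a two-point argument, as in [5]. Lowering $r(z)$ by $\gamma$ lowers $Q^\star(z)$ by $\gamma$. It leaves $V^\star(s)$ unchanged, because another action is optimal at $s$. The two gap functions therefore differ by $\gamma$ at $z$.

Since $r'(z)\in[1/8,3/4]$, the relative entropy between the two Bernoulli laws is at most
$$\frac{\gamma^2}{r'(z)(1-r'(z))}\le\frac{64\gamma^2}7 .$$
By the chain rule, the relative entropy between the laws of the full run is at most $64M\gamma^2/7=1/7$. By Pinsker's inequality, their total variation distance is below $1/3$.

An estimate cannot be at distance less than $\gamma/2$ from both gap functions. The two error probabilities thus sum to at least $2/3$, which proves the main claim.

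For (a) and (b), choose $z$ with gap $\Delta_{\max}$ at a state with at least two actions. Part (a) follows from $\Delta_{\max}\mathbf EN_T(z)\le\mathcal R_T$. For (b), Lemma 5.3 permits
$$M=\min\{T+1,\ 50d^6\beta^2/\Delta_{\max}^2\}.$$
Then $\eta^\star/(2\sqrt{50}\,d^3)\le M^{-1/2}\le\eta^\star$, and the stated bounds follow. ∎

### 5.3 Proof of Theorem 4.1

Suppose first that $t^\star<2$. Since $T\ge\beta^2>2$, we have $\beta\le C\Delta_{\max}$. Hence $\beta\le C$ and $\eta^\star\ge1/C$. The deterministic bound $\operatorname{Err}(\hat\tau)\le C(1+\beta)$ then proves the claim.

Now let $t^\star\ge2$, and write $\nu=\min_zn_{T+1}(z)$. Markov's inequality, applied to Lemma 5.3 and to Lemma 5.1 at $t=\lfloor t^\star\rfloor$, shows that with probability at least $1-\delta/2$,
$$\frac{\delta t^\star}C\le\nu\le\frac{200d^6\beta^2}{\delta\Delta_{\max}^2}.$$
The upper bound is vacuous if $\Delta_{\max}=0$. We also have $\nu\le T+1$. On this event, therefore, $\hat\tau$ lies in the deterministic set
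$$\mathcal T=\big\{2^j:\ j\ge0,\ \ \delta^2t^\star/C\le2^j\le t^\star/2\big\}.$$

By Theorem 3.1 and summation of geometric series,
$$\mathbf E\sum_{\tau\in\mathcal T}\operatorname{Err}(\tau)\le C\Big(\frac1{\delta\sqrt{t^\star}}+\frac\beta{\delta^2t^\star}\Big)\le C\delta^{-2}\eta^\star .$$
By Markov's inequality, the sum is at most $C\delta^{-3}\eta^\star$ with probability at least $1-\delta/2$. ∎

## 6. Discussion

One run of optimistic value iteration reveals the reward of a finite episodic MDP up to shaping. In a fixed MDP with a suboptimal action, the error is of order at most the inverse square root of the learner's regret. Even access to the rewards cannot improve this order. In particular, hiding the rewards does not keep such a learner's preferences private.

The result has limits. We have not optimized the polynomial dependence on $d/p$ and $1/\delta$. Our error is measured in the maximum norm, and frequently played pairs may admit more accurate estimates. The learner must use a bonus multiplier that is fixed during the run, and value truncation can make recovery impossible. Multipliers that grow with time, variance-dependent bonuses and function approximation are not covered by our proof.

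## Appendix A. Proofs of Corollary 3.2 and Proposition 3.3

### A.1 Proof of Corollary 3.2

Since $\Delta_{\max}\le d$ and $T\ge\beta^2$, we have $2\tau_0\le t^\star$. Also $\tau_0\ge p\beta^2/(32d^4)$. The error bound now follows from Theorem 3.1. The regret bound follows from Lemma 5.3. ∎

### A.2 Proof of Proposition 3.3

The MDP has two decision states, $s_1$ and $s_2$, and a corridor of $121$ single-action steps with zero reward.

| Pair | State | Reward | Leads to |
|---|---|---|---|
| $z_1$ | $s_1$ | $1$ | corridor |
| $z_2$ | $s_1$ | $0$ | $s_2$ |
| $z_3$ | $s_2$ | $1$ | $\dagger$ |
| $z_4$ | $s_2$ | $0$ | corridor |

The gap of $z_4$ is $1$. Let $k_i$ and $B_i$ be the current values of $n_t(z_i)$ and $b_t(z_i)$, and use index $0$ for the corridor pairs. Then
$$k_0=k_1+k_4-1,\qquad k_2=k_3+k_4-1,\qquad B_2\le B_4 .$$

Playing $z_4$ requires $B_2+B_4\ge1$, and hence $B_4\ge1/2$. So $k_4\le4\beta^2+1$ at all times.

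While $k_1\le100\beta^2$, we therefore have $B_0\ge1/11$. Playing $z_3$ then requires $1+B_3\ge121B_0\ge11$. So $k_3\le\beta^2/100+1$ during this period.

These bounds imply that, for large $T/\beta^2$, the pair $z_1$ is played in some episode with $k_1=100\beta^2$. In that episode,
$$2B_2\le B_2+B_4\le1+B_1=1.1 .$$
Thus $k_2\ge3.3\beta^2$ and $k_4\ge3\beta^2$. Consequently $B_4\le1/\sqrt3$ at the end of the run.

For large $T/\beta^2$, either $z_1$ or $z_3$ is played at least $T/3$ times. In the first case the final $B_0$ tends to zero. In the second case, the last play of $z_3$ gives $121B_0\le B_2+B_3\le2B_3\to0$, with the same conclusion.

Under the reward $-b_{T+1}$, the gap of $z_4$ is therefore
$$(B_4+121B_0-B_3)_+\le1/\sqrt3+o(1).\qquad∎$$

## Appendix B. Proofs of technical lemmas

We begin with two facts. By (2), $U_t$ is the optimal value function for transitions $\hat P_t$ and reward $-\Delta+b_t+e_t$. Since $\Delta\ge0$ and every state has an action with zero gap,
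$$\|U_t\|\le H(\|b_t\|+\|e_t\|). \tag{14}$$

Next, define the events $\mathcal G_t=\{|e_t|\le b_t/2\}\in\mathcal F_t$ and $\mathcal G=\bigcap_{t\le T}\mathcal G_t$. On $\mathcal G_t$, the same description of $U_t$ gives
$$0\le U_t\le\frac{3H\beta}{2\sqrt{\nu_t}}. \tag{15}$$

We always have $\|e_t\|\le H\le\beta/2$, so unplayed pairs satisfy the inequality defining $\mathcal G_t$. After $k\ge1$ plays, $e_t(z)$ is a centered average of $k$ copies of $R+V^\star(S')\in[0,H]$. By Hoeffding's inequality, its absolute value exceeds $\beta/(2\sqrt{k+1})$ with probability at most $2e^{-\beta^2/(4H^2)}$. A union bound over $z$ and $k$, with (4b), gives
$$\mathbb P(\mathcal G^c)\le2(dT)^{-3}\le T^{-3}. \tag{16}$$

### B.1 Proof of Lemma 5.1

Fix $t\le t^\star$. Put
$$L=3\log(dt),\qquad \lambda=d\sqrt{2L},\qquad \xi_u=\langle n_u^{-1/2},q_u\rangle .$$
Each of the following statements fails with probability at most $t^{-3}$:
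$$\|\hat P_u(\cdot|z)-P(\cdot|z)\|_1\le\frac\lambda{\sqrt{n_u(z)}}\quad\text{for all }z\text{ and }u\le t, \tag{17}$$
$$\sum_{u\le t}\xi_u\le4d\sqrt t+2HL. \tag{18}$$

For (17), apply Hoeffding's inequality with deviation $\sqrt{L/k}$ to each pair, each of its at most $d$ successors, and each sample size $1\le k\le t$. The total failure probability is at most $2d^2te^{-2L}\le t^{-3}$. Unplayed pairs satisfy (17) because $\lambda\ge2$.

For (18), let $Y_u=\langle n_u^{-1/2},n_{u+1}-n_u\rangle\in[0,H]$. Then $\mathbf E[Y_u|\mathcal F_u]=\xi_u$ and $\sum_{u\le t}Y_u\le2d\sqrt t$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have
$$\mathbf E\exp\Big\{\sum_{u\le t}\frac{\xi_u/2-Y_u}H\Big\}\le1 .$$
Markov's inequality gives (18).

Work on the intersection of $\mathcal G$, (17) and (18), and fix $u\le t$. We bound $U_u(s_1)$ from both sides.

*Lower bound.* We use a coupling of the kind in [9]. Let
$$k_0=(2H\lambda/p)^2,\qquad \ell=\max\{k_0,\nu_u\},\qquad \mathcal L=\{z:n_u(z)\le\ell\}.$$
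The set $\mathcal L$ is nonempty. By (4a), some policy plays a pair in $\mathcal L$ with probability at least $p$ under $P$.

Couple the trajectories of this policy under $P$ and $\hat P_u$ until it first does so. By (17), each earlier transition disagrees with probability at most $\lambda/(2\sqrt{k_0})=p/(4H)$. The policy therefore reaches $\mathcal L$ under $\hat P_u$ with probability at least $p/2$. On $\mathcal G$, the reward defining $U_u$ is at least $-\Delta_{\max}+b_u/2$. Hence
$$U_u(s_1)\ge\frac{p\beta}{4\sqrt\ell}-H\Delta_{\max}.$$

*Upper bound.* Pair (3) with $q_u$, and use (6), (15) and (17). This gives
$$U_u(s_1)\le\langle b_u+\varepsilon_u,q_u\rangle\le\frac{3\beta}2\Big(1+\frac{H\lambda}{\sqrt{\nu_u}}\Big)\xi_u .$$

*Combining the bounds.* Put $X_u=H\Delta_{\max}/\beta+3\xi_u$. If $\nu_u\ge k_0$, the two bounds give $X_u\ge p/(4\sqrt{\nu_u})$. If $\nu_u<k_0$, they give $H\lambda X_u\ge p^2/(8H\lambda)$.

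Use $\nu_u\le\nu_t$ and average over $u\le t$. By (18) and $\Delta_{\max}/\beta\le t^{-1/2}$,
$$\min\Big\{\frac p{4\sqrt{\nu_t}},\ \frac{p^2}{8H^2\lambda^2}\Big\}\le\frac1t\sum_{u\le t}X_u\le\frac C{\sqrt t}.$$
Since $\lambda^2=6d^2\log(dt)$, the second entry of the minimum exceeds the right side once $t$ is larger than a fixed power of $d/p$. For such $t$ we conclude that $t/\nu_t\le C$. For smaller $t$ the same bound follows from $\nu_t\ge1$.

The excluded event has probability at most $3t^{-3}$, and $t/\nu_t\le t$ always. Hence $\mathbf E(t/\nu_t)^3\le C$. ∎

### B.2 Proof of Lemma 5.2

For each pair, consider the centered partial sums of its rewards and of its next-state indicators. There are at most $d(d+1)$ such martingales $S_k$, each with increments bounded by $1$. Let
$$\Xi_t=3+2\sum_S\max_{k\le t}|S_k| .$$
By Doob's inequality, $\mathbf E\,\Xi_t^2\le Ct$.

An unplayed pair has error at most $3$, and $k+1\le2k$ for $k\ge1$. Hence $w_t\le\Xi_t/\nu_t$. Also $\|b_t\|=\beta/\sqrt{\nu_t}$. The Cauchy–Schwarz inequality and Lemma 5.1 give
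$$\mathbf Ew_t\le\frac C{\sqrt t},\qquad \mathbf E\big[w_t\|b_t\|\big]\le\frac\beta{t^{3/2}}\big(\mathbf E\,\Xi_t^2\big)^{1/2}\big(\mathbf E(t/\nu_t)^3\big)^{1/2}\le\frac{C\beta}t .$$
This proves the first claim.

For the second, we have $\|e_t\|\le H\min\{1,w_t\}$. By (14),
$$\|\varepsilon_t\|\le\|e_t\|+w_t\|U_t\|\le Cw_t(1+\|b_t\|).\qquad∎$$

### B.3 Proof of Lemma 5.3

We use a simple form of the clipping argument of [15]. Let $\hat P^{(k)}(\cdot|z')$ be the transition estimate after $k\ge0$ plays of $z'$, and set
$$\omega_k(z')=\frac32\Big(\frac1{\sqrt{k+1}}+H\big\|\hat P^{(k)}(\cdot|z')-P(\cdot|z')\big\|_1\Big).$$

The fourth central moment of a binomial variable with $k$ trials is at most $3k^2/16$. Each coordinate of the transition error therefore has $L^4$ norm at most $(k+1)^{-1/2}$, a bound that also holds for $k=0$. So $\omega_k(z')$ has $L^4$ norm at most $2d^2/\sqrt{k+1}$.

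For $\theta>0$ we have $(\omega-\theta)_+\le\min\{\omega,\omega^4/\theta^3\}$. Thus
$$\sum_{k\ge0}\mathbf E\big(\omega_k(z')-\theta\big)_+\le\int_0^\infty\min\Big\{\frac{2d^2}{\sqrt x},\ \frac{16d^8}{x^2\theta^3}\Big\}\,dx=\frac{12d^4}\theta. \tag{19}$$

On $\mathcal G_t$, inequality (15) gives $(b_t+\varepsilon_t)(z')\le\beta\,\omega_{n_t(z')-1}(z')$. Condition on $\mathcal F_t$ and on $z=(s,a)$ being played in episode $t$. Sum (3) over the pairs played from $z$ onward. Their slacks vanish, and the right side has conditional mean $U_t(s)\ge0$. Hence, on $\mathcal G_t$,
$$\Delta(z)\le\beta\,\mathbf E\Big[\sum_{z'\text{ played in episode }t}\omega_{n_t(z')-1}(z')\ \Big|\ \mathcal F_t,\ z\text{ played}\Big].$$

Let $N'$ count the episodes $t\le T$ in which $\mathcal G_t$ holds and $z$ is played. Sum the last inequality over these episodes and take expectations. Use $\omega\le\theta+(\omega-\theta)_+$ with $\theta=\Delta(z)/(2H\beta)$. Each episode contains at most $H$ pairs, and each index $(z',k)$ occurs at most once in the run. By (19),
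$$\Delta(z)\,\mathbf EN'\le\frac{\Delta(z)}2\,\mathbf EN'+\frac{24d^5H\beta^2}{\Delta(z)} .$$

It follows that $\mathbf EN'\le48d^6\beta^2/\Delta(z)^2$. By (16), $\mathbf EN_T(z)\le\mathbf EN'+1$. Since $n_{T+1}(z)=N_T(z)+1$ and $\beta\ge\Delta(z)$, the lemma follows. ∎
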